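# Databases That Make Nondeterminate Clauses Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that clauses of constant locality are pac-learnable, and that determinacy, a property of the database, lets certain non-local clauses be rewritten as local ones. We ask which other properties of a database have this effect. We study clauses of constant "reach", which include both the local clauses and the clauses with a constant number of free variables, and obtain three results. First, over *any* set of databases with a fixed vocabulary, these clauses are learnable exactly when they can be rewritten with constant locality. This is unconditional for on-line learning with one-sided error, and holds for pac-prediction if local pseudorandom generators exist. Second, when clauses and databases are restricted by subgraph-closed classes of graphs, we determine exactly when the rewriting exists; the other cases are as hard as DNF. In particular, clauses of constant reach are pac-learnable over every nowhere dense class of databases. Third, even over trees, the locality required grows as a tower of exponentials in the reach.

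## Introduction

A clause can be easy to learn because of its syntax, or because of the database over which it is evaluated. Cohen [1994] gave a result of each kind. Clauses of constant locality are pac-learnable over all databases of bounded arity. A constant-depth clause may be far from local, but over a database that makes it determinate it is equivalent to a local clause, and so the same learner applies.

Many databases are not determinate, and without some assumption even one free variable is troublesome: predicting clauses with a constant number of free variables is equivalent to predicting DNF [Cohen, 1993; see also Haussler, 1989]. This suggests two questions. Which databases make nondeterminate clauses local? And can a restriction on the database make them learnable *without* making them local?

Earlier work covers several special cases. Clauses are learnable when the number of possible bindings is bounded by a constant [Cohen, 1995], or when the database is a forest described by one binary predicate [Horváth and Turán, 2001]. Once a unary predicate is added to such forests, learning with clauses as hypotheses becomes hard [ten Cate *et al.*, 2024]. For a single fixed database, the learnability of unrestricted clauses has been classified algebraically [Dalmau and Jeavons, 2003; Chen and Valeriote, 2019]. Over effectively nowhere dense classes, van Bergerem, Grohe and Ritzert [2022] learn arbitrary first-order formulas. However, they treat the arity of the examples and the quantifier rank as parameters, and their running time is not polynomial in either.

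We answer both questions for clauses whose free variables form no long chains. Our learners run in time polynomial in the database, the arity of the examples and the length of the target. We first characterize the sets of databases over which such clauses are learnable, with no assumption on the set beyond a fixed vocabulary. We then evaluate this characterization for subgraph-closed classes, and finally bound the locality that is needed.

## Formal Preliminaries

### Clauses and Goals

We follow Cohen [1994], except that we fix a finite *vocabulary* $V$ of predicate symbols. A *database* $DB$ is a finite set of ground facts over $V$. A *clause* $A \leftarrow B_1,\ldots,B_r$ contains no constants or function symbols. Its body is over $V$, and its head applies a predicate outside $V$ to distinct variables. The remaining variables are *free*. An *example* is a ground instance of the head, built from constants of $DB$.

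A *goal* is a finite set of literals whose arguments are variables or constants of $DB$. It is *solvable* if some substitution maps all its literals into $DB$. Let $C[e]$ be the goal obtained from the body of $C$ by matching the head with the example $e$. Then $C$ *covers* $e$ if $C[e]$ is solvable. Two clauses are *equivalent over* $DB$ if they cover the same examples.

The *touch graph* of a clause has the free variables as vertices, two being adjacent if they share a literal. The touch graph of a goal is defined likewise on all its variables. A *locale* is the set of literals that meet one connected component of the touch graph. We also count a literal without free variables as a locale. A clause is *$k$-local* if no locale has more than $k$ literals.

### Models of Learning

For a language $\mathrm{LANG}$ of clauses and a set $\mathcal{DB}$ of databases, the *family* $\mathrm{LANG}[\mathcal{DB}]$ poses the following problem. The learner is given some $DB\in\mathcal{DB}$, and examples labeled by an unknown $C\in\mathrm{LANG}$. "Polynomial" means polynomial in the size $n_b$ of $DB$, the arity $n_e$ of the examples, and a bound $n_t$ on the length of $C$. One learner and one polynomial must serve for all of $\mathcal{DB}$.

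The family is *predictable* if, for every distribution, a learner using time and examples polynomial in these quantities and in $1/\epsilon$, $1/\delta$ finds, with probability $1-\delta$, a polynomial-time hypothesis of error at most $\epsilon$. It is *pac-learnable by local clauses* if the hypothesis is always a $k$-local clause, for some fixed $k$.

An *on-line* learner deterministically guesses the label of each example before being told it. It is *one-sided* if it never guesses "+" on a negative example.

We use two results from the literature on learning. The first is Theorem 1 of Cohen [1994], with the remark that follows it: *for fixed $k$ and bounded arity, $k$-local clauses are pac-learnable over all databases, and have a one-sided on-line learner with a polynomial mistake bound.* These bounds do not depend on $n_t$.

The second is a reduction of Daniely and Vardi [2021], which we repeat below. It rests on their assumption that local pseudorandom generators of polynomial stretch exist.

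**Assumption PRG.** For every $s>1$ there are $q$ and $P:\{0,1\}^q\to\{0,1\}$ with the following property. Draw $x\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform $q$-tuples $S$ of distinct indices. No probabilistic polynomial-time algorithm can distinguish the tuples labeled by $P(x_S)$ from the tuples labeled by random bits with advantage above $1/3$.

## Reach and Sunflowers

A class of finite graphs is *monotone* if it is closed under isomorphism and subgraphs. For a monotone class $\mathcal H$, let $\mathrm{TOUCH}(\mathcal H)$ be the language of clauses whose touch graph lies in $\mathcal H$.

The *reach* of a clause is the number of vertices on a longest path in its touch graph. Thus $\mathrm{TOUCH}(\mathcal H)$ has bounded reach exactly when $\mathcal H$ omits some path. (In graph theory this is called bounded tree-depth.) A clause with $v$ free variables has reach at most $v$, and a $k$-local clause with predicates of arity at most $a$ has reach at most $ak$. For $n\ge2$ the following clauses have reach one and three, although their localities are $n$ and $2n$.

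```
can_meet(P1,...,Pn) ←
    available(P1,D), ..., available(Pn,D).
same_city(P1,...,Pn) ←
    works_for(P1,F1), based_in(F1,C), ...,
    works_for(Pn,Fn), based_in(Fn,C).
```

Call $\mathrm{LANG}[\mathcal{DB}]$ *semantically local* if there is a $k$ such that, over each $DB\in\mathcal{DB}$, every clause of $\mathrm{LANG}$ is equivalent to some $k$-local clause.

There is a natural candidate for this clause. For every set of at most $k$ body literals of $C$, make a copy with fresh free variables. The *$k$-expansion* $C^{(k)}$ has the head of $C$, and all these copies as its body. This is Cohen's copying construction, applied to all small sets of literals. The clause $C^{(k)}$ is $k$-local, and it covers $e$ exactly when every subset of $C[e]$ with at most $k$ literals is solvable.

We next describe the obstacle to locality. A *pattern* $\psi(\bar X,\bar Y,\bar Z)$ is a nonempty constant-free goal whose variables are split into three possibly empty tuples. A *$\psi$-sunflower* is a goal

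$$Q=R\cup\psi(\bar a_1,\bar Y,\bar Z_1)\cup\dots\cup\psi(\bar a_h,\bar Y,\bar Z_h),$$

where the $\bar a_i$ are tuples of constants, and the $\bar Z_i$ are disjoint tuples of new variables that do not occur in the goal $R$. We call $R$ the *kernel*, and the copies of $\psi$ the *petals*. The sunflower is *critical* over $DB$ if it is unsolvable, but becomes solvable when any one petal is left out.

Suppose $Q$ is critical and $h\ge2$. Let $\bar b_j$ be the value of $\bar Y$ in a solution that leaves out petal $j$. Then

$$\psi(\bar a_i,\bar b_j,\bar Z)\text{ is solvable}\iff i\ne j. \tag{$*$}$$

Indeed, a solution for $i=j$ would complete a solution of $Q$.

A bound on the number of petals is a Helly-type condition, in the spirit of the failure of Keisler's [1967] finite cover property. Configurations like $(*)$ are called co-matchings by Fabiański *et al.* [2019].

## Formal Results

### Arbitrary Sets of Databases

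Our first result says that a database can help with clauses of bounded reach only by making them local.

**Theorem 1** *Let $\mathcal H$ be a monotone class that omits some path, and let $\mathcal{DB}$ be any set of databases over $V$. For the family $\mathrm{TOUCH}(\mathcal H)[\mathcal{DB}]$, the following are equivalent.*

*(a) For some $k$, every clause is equivalent to its $k$-expansion over every $DB\in\mathcal{DB}$.*

*(b) The family is semantically local.*

*(c) The family has a one-sided on-line learner with a polynomial mistake bound, with no limit on computation time.*

*(d) For each pattern $\psi$, the critical $\psi$-sunflowers over members of $\mathcal{DB}$ whose touch graphs lie in $\mathcal H$ have a bounded number of petals.*

*These conditions imply the next two, and under Assumption PRG all six are equivalent.*

*(e) The family is pac-learnable by local clauses.*

*(f) The family is predictable.*

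**Proof:** Clearly (a) implies (b). By Cohen's theorem, (b) implies (c) and (e). Local clauses can be evaluated in polynomial time, so (e) implies (f). The first lemma shows that (d) implies (a).

**Lemma 2** *If (d) holds, then the minimal unsolvable goals over members of $\mathcal{DB}$ with touch graph in $\mathcal H$ have at most $k$ literals, for some $k$. Condition (a) holds for any such $k$.*

**Proof of lemma:** The second claim is immediate: if $C[e]$ is unsolvable then it has a minimal unsolvable subset, whose touch graph is again in $\mathcal H$.

For the first claim, suppose $Q_1,Q_2,\ldots$ are minimal unsolvable goals of increasing size, each with at least two literals. By minimality, each has a connected touch graph and no ground literal. Take a depth-first search tree of the touch graph. Adjacent variables are ancestor and descendant in this tree, so the variables of any literal lie on one path from the root. Attach each literal as a new leaf below its deepest variable.

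These trees have bounded height, since $\mathcal H$ omits a path, and they have unbounded size. Hence at some level the number of children of a node is unbounded along the sequence. Let $j$ be the deepest such level. Then the subtrees rooted at level $j+1$ have bounded size.

Consider a variable $Y_j$ at level $j$, with ancestors $Y_0,\ldots,Y_{j-1}$. For each child of $Y_j$, call the set of literals in the child's subtree a *piece*. The pieces are nonempty and disjoint. A variable of a piece either is among $Y_0,\ldots,Y_j$ or lies in the child's subtree. In the second case it occurs only in that piece, because every literal containing it was attached below it.

Turn each piece into a pattern by replacing its constants with variables $\bar X$ and giving standard names $\bar Z$ to its subtree variables. Since $V$ is finite and the pieces have bounded size, only finitely many patterns arise along the whole sequence. So one pattern $\psi$ arises from arbitrarily many children of a single node. Take those pieces as petals, and the rest of the goal as kernel. By minimality these sunflowers are critical, contradicting (d). ∎

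It remains to show that if (d) fails, then (c) fails, and that (f) also fails under Assumption PRG. The idea is shown in Figure 1.

---

**The database.** Ann is available on Tuesday and Wednesday, Bob on Monday and Wednesday, and Cy on Monday and Tuesday.

**A critical sunflower with three petals.**

```
available(ann,D), available(bob,D), available(cy,D)
```

**A clause for** $(z_1\wedge z_2)\vee(\neg z_1\wedge z_3)$, with unused head variables omitted.

```
p(X0,X1,X2,X3,X4) ←
    available(X0,D),                   % always cy
    available(X1,D), available(X2,D),  % term 1: ann if false, else cy
    available(X3,D), available(X4,D).  % term 2: bob if false, else cy
```

**Examples.** The assignment 011 becomes p(cy,ann,cy,cy,cy), which is covered. The assignment 101 becomes p(cy,cy,ann,bob,cy), which is not.

Figure 1: Encoding a DNF formula with a critical sunflower

---

The encoding adds petals, so we must check that it stays inside the language. The touch graph of a sunflower depends only on $R$, $\psi$ and the number of petals. Call the sunflower *extensible* if this graph is in $\mathcal H$ for every positive number of petals.

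**Lemma 3** *There is a $c\ge1$ such that every sunflower with at least $c$ petals and with touch graph in $\mathcal H$ is extensible.*

**Proof of lemma:** Ding [1992] proved that the graphs not containing a given path have no infinite antichain under the subgraph order. Let $P$ be a path omitted by $\mathcal H$. A subgraph-minimal graph outside $\mathcal H$ either is $P$ or does not contain $P$. Hence there are only finitely many of them. Let $c$ bound their numbers of vertices.

If some number of petals gives a touch graph outside $\mathcal H$, then that graph contains one of these minimal graphs $F$. The graph $F$ meets at most $c$ of the tuples $\bar Z_i$. Petals are interchangeable in the touch graph, so $F$ already occurs in the touch graph of the original sunflower, a contradiction. ∎

Say that a family *simulates* a set $\Phi$ of Boolean formulas if, for one of its databases, there are

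- a polynomial-time map from assignments $z\in\{0,1\}^n$ to examples $e_z$ of arity $O(n)$, and
- for each $\varphi\in\Phi$ on $n$ variables, a clause $C_\varphi$ of the language, of length $O(n)$, that covers $e_z$ exactly when $\varphi(z)=1$.

This is a special case of the prediction-preserving reductions of Pitt and Warmuth [1990].

**Lemma 4** *If some $DB\in\mathcal{DB}$ has an extensible critical sunflower with $h>m$ petals, then the family simulates $m$-term DNF.*

**Proof of lemma:** We may pad $\varphi$ with contradictory terms until it has exactly $m$. Let $R'$ consist of the kernel and the petals $m+1,\ldots,h$.

The head of $C_\varphi$ has one variable for each constant of $R'$. It also has a tuple $\bar X_{j,\lambda}$ for each $j\le m$ and each of the $2n$ Boolean literals $\lambda$. The body contains $R'$, with its constants replaced by their variables. For each $j$ and each $\lambda$ in term $j$, the body also contains $\psi(\bar X_{j,\lambda},\bar Y,\bar Z_{j,\lambda})$, with new variables $\bar Z_{j,\lambda}$. By extensibility, $C_\varphi\in\mathrm{TOUCH}(\mathcal H)$.

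The example $e_z$ restores the constants of $R'$. It binds $\bar X_{j,\lambda}$ to $\bar a_j$ if $\lambda$ is false under $z$, and to $\bar a_h$ otherwise. This does not depend on $\varphi$.

Repeating a petal does not affect solvability. Up to repetitions, $C_\varphi[e_z]$ consists of $R'$ and those petals $j\le m$ for which term $j$ is false under $z$. By criticality, it is solvable exactly when some term is true. ∎

The last lemma holds for every family of clauses.

**Lemma 5** *If a family simulates $m$-term DNF, or the negations of $m$-term DNF formulas, then every one-sided on-line learner can be forced to make $\binom nm$ mistakes, with $n_b$ constant and $n_e,n_t=O(n)$. If this holds for every $m$, then (b) and (c) fail, and under Assumption PRG so does (f).*

**Proof of lemma:** The first claim is the usual adversary argument for disjunctions. Both sets of formulas include a tautology and all disjunctions of $m$ variables. Let the target represent the tautology. Present the examples $e_z$ for the $\binom nm$ assignments $z$ with exactly $m$ zeros.

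For any such $z$, the disjunction of its $m$ false variables is false on $z$ and true on every other assignment presented. When $e_z$ arrives, the clause for this disjunction is therefore still a possible target, and a one-sided learner must guess "−". So it errs on every example. Taking $m$ above the degree of a proposed mistake bound refutes (c), and hence (b).

For (f) we follow Daniely and Vardi. Suppose a predictor with $\epsilon=\delta=1/20$ needs $O((n_b+n_e+n_t)^c)$ examples, where $c\ge1$ is an integer. Take $s=c+1$, and let $q$ and $P$ be as in the assumption. Encode $S=(i_1,\ldots,i_q)$ by $qn$ bits, where $z_{t,i}=1$ if and only if $i_t\neq i$. Then

$$P(x_S)=\bigvee_{b\in P^{-1}(1)}\ \bigwedge_{t\le q}\ \bigwedge_{i:\,x_i\ne b_t} z_{t,i},$$

which is a DNF with at most $m=2^q$ terms.

Build the fixed database for this $m$ into a distinguisher. The distinguisher converts its labeled tuples to examples, flipping the labels if the family simulates negations. It trains the predictor on the first $O(n^c)$ examples, and accepts if the hypothesis labels the last example correctly. It rejects if any computation overruns its time bound.

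For large $n$ it accepts the labels $P(x_S)$ with probability at least $0.9$, and random labels with probability at most $0.5$. This contradicts the assumption. ∎

If (d) fails, Lemmas 3 and 4 show that the family simulates $m$-term DNF for every $m$. Lemma 5 then completes the proof of the theorem. ∎

Condition (d) does not require sparse databases. For instance, let $\mathcal{DB}$ consist of the addition tables of all finite abelian groups. The sets $F_i=\{\bar b:\psi(\bar a_i,\bar b,\bar Z)\text{ is solvable}\}$ are empty or are cosets of one subgroup. With three petals, $(*)$ would put $\bar b_3$ in $F_1\cap F_2$ and $\bar b_2$ in $F_1\setminus F_2$, which is impossible. So clauses of constant reach are semantically local over these databases.

The two-element group also shows that the bound on reach cannot be dropped from the theorem. Over this group every clause covers a linear subspace, so guessing by the span of the positive examples is one-sided and makes at most $n_e$ mistakes. However, in any clause defining $X_1+\dots+X_n=0$, a locale that fails on a negative example must mention all $n$ head variables, since changing any one of them makes the example positive.

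### Databases Restricted by Their Graphs

The *graph* of a database has the constants as vertices, two distinct constants being adjacent if they share a fact. For a monotone class $\mathcal G$, let $\mathcal{DB}(\mathcal G)$ be the set of databases over $V$ whose graph is in $\mathcal G$.

The *spider* $S_{p,t}$ consists of a center and $t$ legs, each a path of $p$ further vertices. Thus $S_{0,t}$ is a single vertex. Let $K^{(p)}_{t,t}$ be the complete bipartite graph $K_{t,t}$ with each edge subdivided by $p$ new vertices. Say that $\mathcal H$ and $\mathcal G$ *clash* if there is a $p\geq0$ such that $S_{p,t}\in\mathcal H$ and $K^{(p)}_{t,t}\in\mathcal G$ for all $t$.

Call a family *hard* if conditions (b) and (c) fail for it, and a predictor for it would yield a predictor for general DNF.

**Theorem 6** *Let $\mathcal H$ and $\mathcal G$ be monotone classes, and consider the family $\mathrm{TOUCH}(\mathcal H)[\mathcal{DB}(\mathcal G)]$.*

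1. *If $\mathcal H$ omits some path and does not clash with $\mathcal G$, then conditions (a)–(f) all hold.*
2. *If $\mathcal H$ and $\mathcal G$ clash, and $V$ has a predicate of arity at least two, then the family is hard.*
3. *If $\mathcal H$ contains all paths, $\mathcal G$ contains a single edge, and $V$ has a predicate of arity at least three, then the family is hard.*

*In cases 2 and 3, the family is not predictable under Assumption PRG.*

When $V$ has a predicate of arity at least three, this decides every pair of monotone classes in which $\mathcal G$ allows an edge.

Large co-matchings are already known to be absent from nowhere dense classes for positive distance formulas [Fabiański *et al.*, 2019]. Mählmann and Siebertz [2026] study the same phenomenon for existential positive transductions. Here we need an exact version for arbitrary $\mathcal G$, which ties the length of the subdivisions to the touch graph.

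**Proof:** Part 1 follows from Theorem 1 and the next lemma.

**Lemma 7** *If (d) fails for $\mathcal H$ and $\mathcal{DB}(\mathcal G)$, then $\mathcal H$ and $\mathcal G$ clash.*

**Proof of lemma:** Let $\psi(\bar X,\bar Y,\bar Z)$ be a pattern for which (d) fails. We show that for each $t_0$ there is a $p_0\le|\bar Z|$ with $S_{p_0,t_0}\in\mathcal H$ and $K^{(p_0)}_{t_0,t_0}\in\mathcal G$. Some $p_0$ then serves for infinitely many $t_0$, and by monotonicity for all.

Choose $t$ large in terms of $t_0$ and $\psi$, then an even $N$ large in terms of $t$, and then $h$ large in terms of $N$. Take a critical $\psi$-sunflower $Q$ with at least $h$ petals and touch graph in $\mathcal H$, over some $DB\in\mathcal{DB}(\mathcal G)$. By $(*)$, for each $i<j$ there is a solution $\theta_{ij}$ of $\psi$ that sends $\bar X$ to $\bar a_i$ and $\bar Y$ to $\bar b_j$.

We use the finite form of the canonical Ramsey theorem [Erdős and Rado, 1950]. It states that any function $f$ on the pairs $i<j$ from a large enough set is of one of four kinds on some subset of prescribed size. The equality $f(i,j)=f(i',j')$ holds there

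- always (*fixed*),
- exactly when $i=i'$ (*left*),
- exactly when $j=j'$ (*right*), or
- exactly when $i=i'$ and $j=j'$ (*mixed*).

Apply this in turn to the function $(i,j)\mapsto W\theta_{ij}$ for each variable $W$ of $\psi$. After renumbering, every variable has one of the four kinds on $\{1,\ldots,N\}$. The variables of $\bar X$ are fixed or left, and those of $\bar Y$ are fixed or right.

Let $\Gamma$ be the touch graph of $\psi$ with the fixed variables deleted. We claim that $\Gamma$ has a path from $\bar X$ to $\bar Y$. Otherwise, let $U$ be the union of the components of $\Gamma$ that meet $\bar X$. Define $\theta$ to agree with $\theta_{23}$ on $U$ and with $\theta_{12}$ elsewhere. These two substitutions agree on the fixed variables, and the other variables of any one literal lie all inside $U$ or all outside it. So $\theta$ solves $\psi$. But $\theta$ sends $\bar X$ to $\bar a_2$ and $\bar Y$ to $\bar b_2$, contradicting $(*)$.

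A shortest such path has the form $X,Z_1,\ldots,Z_q,Y$, with its inner variables in $\bar Z$. Its copies in the petals show that the touch graph of $Q$ contains $S_{q,h}$.

The path begins with a left variable and ends with a right variable. Take its first right variable, and the last left variable before that one. This gives a subpath $W_0,\ldots,W_{p+1}$ with $p\le q$, in which $W_0$ is left, $W_{p+1}$ is right, and the others are mixed. For $i\le N/2<j$, the sequence

$$W_0\theta_{ij},\ W_1\theta_{ij},\ \ldots,\ W_{p+1}\theta_{ij}$$

is a walk in the graph of $DB$, if consecutive terms are allowed to be equal. Its first term $u_i$ depends only on $i$, and its last term $v_j$ only on $j$.

Now choose $i_1,\ldots,i_t\le N/2$ and $j_1,\ldots,j_t>N/2$ independently and uniformly. Consider the $2t+pt^2$ random constants $u_{i_\alpha}$, $v_{j_\beta}$ and $W_s\theta_{i_\alpha j_\beta}$, for $1\le s\le p$.

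Suppose two of them depend on different sets of the $2t$ choices. Then, with all other choices held fixed, one is an injective function of a choice on which the other does not depend. So they coincide with probability at most $2/N$. For $N\ge(2t+|\bar Z|t^2)^2$, some outcome has no such coincidence.

In that outcome the $2t$ endpoints are distinct. The inner vertices of each of the $t^2$ walks avoid the endpoints and all the other walks. Shorten each walk to a path, and color the pair $(\alpha,\beta)$ by its number of inner vertices, which is at most $p$.

Since $t$ is large, the bipartite Ramsey theorem gives a monochromatic $K_{t_0,t_0}$, say of color $p_0$. Thus $K^{(p_0)}_{t_0,t_0}\in\mathcal G$. Also $p_0\le q$, so $S_{p_0,t_0}$ is a subgraph of $S_{q,h}$ and lies in $\mathcal H$. ∎

For the other two parts, note that a predicate can imitate one of lower arity by repeating its last argument. This changes none of the graphs.

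For part 2, suppose the classes clash at $p$. Given $m\ge1$, let $h=m+1$ and take constants $a_1,\ldots,a_h,b_1,\ldots,b_h$. For each $i\neq j$, add a directed path of *edge* facts from $a_i$ to $b_j$ through $p$ new constants. The graph of this database is a subgraph of $K^{(p)}_{h,h}$.

Let $\psi$ be a directed path of $p+1$ *edge* literals from $X$ to $Y$. The petal for $a_i$ allows exactly the values $Y=b_j$ with $j\ne i$. So these $h$ petals, with an empty kernel, form a critical sunflower. It is extensible because its touch graphs are spiders with legs of $p$ vertices.

Lemmas 4 and 5 make no use of a bound on reach, so they apply. Moreover, the database, examples and clauses can be built in time polynomial in both $m$ and $n$. A predictor for the family therefore predicts general DNF.

For part 3, use the four facts $\mathit{step}(u,x,u\vee x)$ with $u,x\in\{0,1\}$, whose graph is a single edge. The head has variables $F$ and $T$, which examples bind to 0 and 1. It also has a variable $X_\lambda$ for each Boolean literal, which examples bind to its truth value. The disjunction $\lambda_1\vee\dots\vee\lambda_r$ is expressed by

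$$\mathit{step}(F,F,Z_0),\ \mathit{step}(Z_0,X_{\lambda_1},Z_1),\ \ldots,\ \mathit{step}(Z_{r-1},X_{\lambda_r},Z_r),\ \mathit{step}(Z_r,F,T).$$

A conjunction of such chains expresses the negation of any DNF formula, in linear size. Its touch graph is a disjoint union of paths, and so lies in $\mathcal H$. This gives the reduction from DNF, and Lemma 5 gives the rest. ∎

A monotone class is *nowhere dense* if for each $p$ it omits the $p$-subdivision of some complete graph [Nešetřil and Ossona de Mendez, 2012]. Examples are the planar graphs, the graphs of bounded degree, and the graphs excluding a fixed minor.

**Corollary 8** *Let $V$ have a predicate of arity at least two, let $\mathcal G$ be monotone, and let $v,\ell\geq 1$. Over $\mathcal{DB}(\mathcal G)$:*

1. *Clauses with at most $v$ free variables are semantically local if and only if $\mathcal G$ omits some $K_{t,t}$.*
2. *Clauses of reach at most $\ell$ are semantically local if and only if, for each $p\le(\ell-1)/2$, $\mathcal G$ omits some $K^{(p)}_{t,t}$.*
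3. *Clauses of every constant reach are semantically local if and only if $\mathcal G$ is nowhere dense.*

*Each of these families is pac-learnable by local clauses if it is semantically local, and is hard otherwise.*

**Proof:** For $t\ge2$, the spider $S_{p,t}$ has $pt+1$ vertices and its longest path has $2p+1$. This gives the first two parts. For the third, note that the $p$-subdivision of $K_{2t}$ contains $K^{(p)}_{t,t}$, and that $K^{(p)}_{t^2,t^2}$ contains the $(2p+1)$-subdivision of $K_t$. ∎

For example, the 2-degenerate graphs omit $K_{3,3}$ but include every $K^{(1)}_{t,t}$. Over them, any constant number of free variables is learnable, and so is reach two, while reach three is hard.

For the language of reach at most $\ell$, the learner can also keep its hypothesis inside the language. Expansion does not increase reach, so Cohen's algorithm may start from just the locales of reach at most $\ell$.

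### The Size of the Locality Constant

The proofs above give no explicit value of $k$. For a bounded number of free variables, a polynomial bound is available.

**Theorem 9** *Let $V$ have $s$ predicates, of arity at most $a$, and let the graph of $DB$ contain no $K_{t,t}$. Then every clause with at most $v$ free variables is equivalent over $DB$ to its $k$-expansion, for $k=2s(v+1)^a(2t)^a$.*

**Proof:** It suffices to bound the size of a minimal unsolvable goal with at most $v$ variables. Group its literals by predicate and by what stands in each position: a particular variable, or some constant. There are at most $s(v+1)^a$ groups. The literals of one group are the petals of a critical sunflower, whose pattern is a single literal with $\bar Z$ empty.

Suppose a group has at least $2g$ literals, where $g=(2t)^a$. By $(*)$, the tuples $\bar a_1,\ldots,\bar a_g$ are distinct, so some coordinate takes at least $2t$ values on them. The same holds for $\bar b_{g+1},\ldots,\bar b_{2g}$. Pick $t$ values of the first coordinate, and $t$ other values of the second. By $(*)$ again, each of the first shares a fact with each of the second. This is a $K_{t,t}$, a contradiction. ∎

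Cohen's translation of determinate clauses needs locality at most exponential in the depth. In terms of reach, no elementary bound is possible, even over trees. Let $w_0=4$ and $w_{d+1}=\binom{w_d}{\lfloor w_d/2\rfloor}$. The sequence begins $4, 6, 20, 184756$. Since $w_{d+1}\ge2^{w_d/2}$, it grows as a tower of height $\Omega(d)$.

**Theorem 10** *Let $V$ have two binary and four unary predicates. For each $d$ there is a database whose graph is a tree, over which some clause of reach at most $2d+7$ has no equivalent of locality less than $w_d$. Every one-sided on-line learner for clauses of reach at most $2d+7$ over this database makes $\Omega(n_e^{\,w_d-1})$ mistakes in the worst case.*

**Proof:** Call the predicates *link*, *child* and $c_1,\ldots,c_4$. We first define sets $T_d$ of $w_d$ tree-shaped goals, each with a root variable. Let $T_0$ consist of the four goals $c_i(Z)$. For each $A\subseteq T_d$ of size $\lfloor w_d/2\rfloor$, the set $T_{d+1}$ contains

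$$\gamma_A(Z)=\bigcup_{\gamma\in A}\bigl(\{\mathit{child}(Z,Z_\gamma)\}\cup\gamma(Z_\gamma)\bigr),$$

with the variables of different branches renamed apart.

To *freeze* a goal is to turn its variables into new constants. For $\gamma,\gamma'\in T_d$, the goal $\gamma'$ is solvable at the root of a frozen copy of $\gamma$ exactly when $\gamma'=\gamma$. This follows by induction: $\gamma_{A'}$ is solvable at the root of $\gamma_A$ exactly when $A'\subseteq A$, and the two sets have equal size.

Let $h=w_d$ and $T_d=\{\gamma_1,\ldots,\gamma_h\}$. The database has constants $o,a_1,\ldots,a_h$, and the facts $\mathit{link}(o,a_i)$, $\mathit{link}(a_i,o)$ and $\mathit{link}(a_i,a_i)$ for each $i$. Using *child* facts, attach to $o$ a frozen copy of every $\gamma_s$. Likewise, attach to $a_i$ a frozen copy of every $\gamma_s$ with $s\ne i$. The graph of this database is a tree.

Write $\mathit{has}_s(U)$ for $\{\mathit{child}(U,Z)\}\cup\gamma_s(Z)$, with new variables at each use. This goal is solvable at $o$, and it is solvable at $a_i$ exactly when $i\neq s$. Let $\psi$ be the union, over $s\le h$, of the goals

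$$\{\mathit{link}(X,U_s),\ \mathit{link}(U_s,U'_s),\ \mathit{link}(U'_s,Y)\}\cup \mathit{has}_s(U_s)\cup \mathit{has}_s(U'_s).$$

If $X=a_i$ and $Y=a_j$ with $i\ne j$, then $\psi$ is solvable: take $(U_s,U_s')=(a_i,o)$ for $s\ne i$, and $(U_i,U_i')=(o,a_j)$.

If $X=Y=a_i$, then both $U_i$ and $U'_i$ lie in $\{a_i,o\}$. Neither can be $a_i$, and $\mathit{link}(o,o)$ is not a fact, so $\psi$ is unsolvable.

The kernel $\{\mathit{link}(Y,Y)\}$ forces $Y$ to be some $a_j$. With the petals for $a_1,\ldots,a_h$, it therefore forms a critical sunflower. For any number of petals, the touch graph is a tree in which each path from $Y$ has at most $d+3$ further vertices. So the reach is at most $2d+7$, and Lemmas 4 and 5 give the mistake bound.

Finally, replace each $a_i$ in the sunflower by a head variable $X_i$. The resulting clause rejects $(a_1,\ldots,a_h)$, but covers every example obtained by changing one argument to another $a_j$. In an equivalent clause, a locale that fails on $(a_1,\ldots,a_h)$ must therefore mention all $h$ head variables. Since $h>2$, it is not a single literal without free variables. Each of its literals thus has a free variable, and hence at most one head variable. The locale has at least $h$ literals. ∎

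## Conclusions

Cohen used locality to explain why determinate clauses can be learned. We have shown that, for clauses of bounded reach over a fixed vocabulary, the same explanation covers every favorable set of databases. Either a clause can be replaced by its $k$-expansion for a fixed $k$, or the databases encode DNF formulas with arbitrarily many terms. The resulting limit on one-sided learning is unconditional, while the limit on prediction depends on Assumption PRG.

The favorable databases need not be close to determinate. A planar database may offer a literal any number of bindings, and yet over planar databases all clauses of constant reach are pac-learnable by Cohen's original algorithm. Among monotone classes, nowhere denseness is exactly the condition under which this rewriting works for every reach.

Several questions remain. Our converse results use a fixed vocabulary, and we have not classified unbounded reach for vocabularies of arity two. It would be useful to have an explicit upper bound matching Theorem 10 for planar databases. Finally, our lower bounds concern learning from examples alone. DNF with few terms becomes easier when membership queries are allowed, so in that model the boundary may lie elsewhere.

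## References

Chen, Hubie and Valeriote, Matthew 2019. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research* 20.

Cohen, William W. 1993. Cryptographic limitations on learning one-clause logic programs. In *Proceedings of AAAI-93*.

Cohen, William W. 1994. Pac-learning nondeterminate clauses. In *Proceedings of AAAI-94*, 676–681.

Cohen, William W. 1995. Pac-learning non-recursive Prolog clauses. *Artificial Intelligence* 79(1).

Dalmau, Víctor and Jeavons, Peter 2003. Learnability of quantified formulas. *Theoretical Computer Science* 306.

Daniely, Amit and Vardi, Gal 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT 2021*. arXiv:2101.08303.

Ding, Guoli 1992. Subgraphs and well-quasi-ordering. *Journal of Graph Theory* 16(5).

Erdős, Paul and Rado, Richard 1950. A combinatorial theorem. *Journal of the London Mathematical Society* 25.

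Fabiański, Grzegorz; Pilipczuk, Michał; Siebertz, Sebastian; and Toruńczyk, Szymon 2019. Progressive algorithms for domination and independence. In *Proceedings of STACS 2019*. arXiv:1811.06799.

Haussler, David 1989. Learning conjunctive concepts in structural domains. *Machine Learning* 4(1).

Horváth, Tamás and Turán, György 2001. Learning logic programs with structured background knowledge. *Artificial Intelligence* 128, 31–97.

Keisler, H. Jerome 1967. Ultraproducts which are not saturated. *Journal of Symbolic Logic* 32(1).

Mählmann, Nikolas and Siebertz, Sebastian 2026. Existential positive transductions of sparse graphs. arXiv:2601.15890.

Nešetřil, Jaroslav and Ossona de Mendez, Patrice 2012. *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Pitt, Leonard and Warmuth, Manfred K. 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences* 41(3).

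ten Cate, Balder; Funk, Maurice; Jung, Jean Christoph; and Lutz, Carsten 2024. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters* 183. arXiv:2208.10255.

van Bergerem, Steffen; Grohe, Martin; and Ritzert, Martin 2022. On the parameterized complexity of learning first-order logic. In *Proceedings of PODS 2022*. arXiv:2102.12201.
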